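\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Ea}{\overline{\mathbf{E}}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\CDL}{\mathrm{CDL}}
\newcommand{\DL}{\mathrm{DL}}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\UDTC}{\overline{\mathrm{DTC}}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\sm}{\mathrm{smCal}}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\half}{\tfrac12}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Smooth Calibration and Decision Making with Memory}
\author{Claude}
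\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction is trustworthy if it equals the probability of the state given everything the decision-maker has seen. \citet{HWY} show that noise makes a predictor at distance $\eps$ from calibration trustworthy up to error $\Theta(\sqrt\eps)$, for a decision-maker who sees one prediction. Decision-makers usually see many: the revisions of a prediction, and the record on earlier events. Composing the privacy guarantee gives nothing once there are $1/\eps$ predictions. We show that the optimal error is bounded independently of the number of predictions, and we determine it up to constant factors. For decision-makers with unlimited memory, the optimal joint bound on calibration error and decision loss is $\Theta(\eps^{1/3})$ with many events or with many revisions, and $\Theta(\eps^{1/4})$ with both. If revised predictions must also stay close to the input, it is $\Theta(\eps^{1/4})$ for one event and $\Theta(\eps^{1/5})$ for many, even for algorithms that know the whole distribution. One algorithm, which subsamples the revisions and adds Laplace noise, attains all of these bounds. We also show that the equivalence between smooth calibration error and distance to calibration survives, in polynomial form, for any number of revisions. It fails across events, where local optimality of the log loss takes its place.
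\end{abstract}

\section{Introduction}

A weather service is calibrated if it rains on $30\%$ of the days for which it announces $30\%$, and likewise for every other value. Its customers see more than today's number. They have seen the earlier predictions for the same day, and the predictions and the weather for previous days. Such a customer can take $30\%$ at face value only if the chance of rain is $30\%$ given this whole history. This is calibration in the strong sense of \citet{Dawid}, and it is the notion studied in this paper.

Predictors from machine learning are at best close to calibrated. The errors used to evaluate them, such as the smooth calibration error \citep{KF,FH} and the distance to calibration ($\DTC$) \citep{BGHNa}, barely react to small changes in the predictions. The errors that matter for decisions, the Expected Calibration Error ($\ECE$) and the Calibration Decision Loss ($\CDL$) \citep{HW}, can react strongly. \citet{HWY} connect the two kinds of error by post-processing. If $\DTC=\eps$, then differentially private noise brings $\ECE$ and $\CDL$ down to $O(\sqrt\eps)$, and this rate is optimal.

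Their guarantee conditions on the current prediction only. Table~\ref{tab:example} shows what this leaves out. The weather is a fresh fair coin every day, and the last digits of each prediction encode the next day's weather. The usual $\ECE$ is $0.01\%$. Yet a customer who decides on an umbrella by trusting today's prediction is right half of the time, while a customer who remembers yesterday's prediction is always right.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c}
Yesterday's prediction & Today's prediction & Frequency of rain today\\
\hline
$50.01\%$ & $50\%\pm0.01\%$ & $0$\\
$49.99\%$ & $50\%\pm0.01\%$ & $1$
\end{tabular}
\caption{A predictor that is trustworthy only for decision-makers without memory.}
\label{tab:example}
\end{table}

Noise repairs this example, but it does not stop every leak. A long run of small perturbations can carry an error-correcting code through the noise. With $T$ events and $n$ predictions per event, composing the privacy guarantee over all predictions gives an error of $O(\sqrt{Tn\eps})$, which is vacuous for a long record. We therefore ask whether a predictor that is close to calibrated on average can be made trustworthy for decision-makers who remember everything, at a cost that does not grow with the record.

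We show that it can, and we find the optimal cost. The output should be useful as well as calibrated, and we consider two requirements. The \emph{decision benchmark} is that of \citet{HWY}: in every bounded decision problem, the output must do almost as well as every calibrated predictor near the input. The \emph{distance benchmark} is stronger: the output must stay close to the input. Table~\ref{tab:rates} lists the optimal errors. Our theorems also give the tight dependence on $n$ in each row.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
 & No revisions & \multicolumn{2}{c}{Any number of revisions}\\
 & (either benchmark) & decision benchmark & distance benchmark\\
\hline
One event & $\eps^{1/2}$ (known) & $\eps^{1/3}$ & $\eps^{1/4}$\\
Any number of events & $\eps^{1/3}$ & $\eps^{1/4}$ & $\eps^{1/5}$
\end{tabular}
\caption{Optimal error from post-processing a predictor with $\DTC\le\eps$, up to absolute constants.}
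\label{tab:rates}
\end{table}

The algorithm runs in real time and uses neither the states nor the distribution. It publishes a bounded number of noisy revisions per event. We do not try to show that its output hides the perturbations. We bound the information that they carry per event, and show that a decision-maker's average gain is at most of the order of its square root.

The lower bounds let the algorithm see all past states. For the distance benchmark they also let it know the distribution exactly. The hard predictor makes many small moves, and only later does it become clear which move is informative. By then, any algorithm that follows the predictor has published that move.

Finally, we ask which guarantees from machine learning supply our hypothesis. For one event, a small smooth calibration error suffices, for any number of revisions. Across events it does not. There, for predictions without revisions, we show that small $\DTC$ is equivalent to the log loss being nearly optimal under smooth corrections.

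\subsection{Related Work}

\paragraph*{Post-Processing by Noise.}
Randomized rounding of smoothly calibrated predictions goes back to \citet{KF}. \citet{BN} bound $\ECE$ after adding noise. The closest work is \citet{HWY}. From it we take the question, the decision benchmark, and the idea of comparing the noisy input with a noisy calibrated reference. \citet{GSTT} extend that guarantee to uncalibrated benchmarks, and \citet{BHNU} design a testable calibration error that controls swap regret. \citet{BGHNa} relate the smooth calibration error to the lower and upper distances to calibration, and \citet{BGHNb} relate it to local optimality of a proper loss. These results all condition on a single prediction.

\paragraph*{Calibration Given the History.}
\citet{KLS} relate calibration under history-dependent checking rules to the merging of opinions. Calibrated revisions form a martingale, a fact used to test forecasts by \citet{Nordhaus}, \citet{AR} and \citet{WF}. \citet{BWZZ} study a smoothed adapted distance to martingale pairs. \citet{BLPW} use smoothing to compare ordinary and adapted Wasserstein distances for a fixed number of periods. Their argument passes through the total variation distance between smoothed path laws, which need not be small in our setting.

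\paragraph*{Information and Adaptivity.}
The change of measure in our upper bound is a standard tool of adaptive data analysis \citep{RZ,XR}. The use of bounded martingale variation to limit the movement of beliefs is classical \citep{AM}. Signaling future states through present actions, as in our lower bound for many events, is studied by \citet{GHN}. Revealing a position after the data is the indexing argument from communication complexity.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Mathematical Notations.}
There are $T$ rounds of $n$ steps each. Round $t$ concerns a state $\theta_t\in\{0,1\}$, which is revealed when the round ends. A \emph{slot} is a pair $(t,i)\in[T]\times[n]$. A predictor $P$ is a joint distribution of predictions $p_{t,i}\in[0,1]$ and states. We assume neither independence nor stationarity. Predictors that we compare are coupled and share the same states. We write
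\[
\Ea[f]=\frac1{Tn}\sum_{t,i}\E[f_{t,i}],
\]
and drop the subscripts inside $\Ea$. Throughout, $\eps\in(0,1]$.

The \emph{history} of $P$ at slot $(t,i)$ consists of its predictions up to and including that slot, together with $\theta_1,\dots,\theta_{t-1}$. A \emph{test} $w$ assigns to each slot a measurable function from histories to $[-1,1]$. We write $w(P)$ for its values on $P$.

\subsection{Predictions for Decision-Making}

A decision-maker with payoffs in $[0,1]$ who best responds to a prediction $p$ earns $S(p,\theta)$ for a proper scoring rule $S$ with values in $[0,1]$. Proper means that $S(p;x)=\E_{\theta\sim x}[S(p,\theta)]$ is maximized at $p=x$. All suprema over $S$ range over such rules. The \emph{umbrella rule} guesses $\theta=1$ exactly when $p>\half$, and pays $1$ for a correct guess.

\begin{definition}[Decision Loss]
The decision loss of $P$ against a reference predictor $B$ is
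$\DL(P;B)=\sup_S\Ea[S(b,\theta)-S(p,\theta)]$.
\end{definition}

\subsection{Measures of Calibration Error}

Let $\hat p_{t,i}$ be the probability that $\theta_t=1$ given the history of $P$ at $(t,i)$. The predictor is \emph{calibrated} if $p=\hat p$ almost surely in every slot. For $T=n=1$, the definitions below are the usual ones.

\subsubsection{Calibration Errors for Decision-Making}

\begin{definition}[$\ECE$ and $\CDL$]
\[
\ECE(P)=\Ea|p-\hat p|=\sup_{\text{tests }w}\Ea[w(P)(\theta-p)],
\qquad
\CDL(P)=\sup_S\Ea[S(\hat p,\theta)-S(p,\theta)].
\]
\end{definition}

Thus $\CDL$ compares trusting the predictions with the best policy that uses the whole history.

\subsubsection{Calibration Errors for Machine Learning}

\begin{definition}[Distance to Calibration]
For $r\in[1,2]$, let $\Dist_r(Q,B)=(\Ea|q-b|^r)^{1/r}$. Let $\DTC_r(Q)$ be its minimum over all calibrated $B$ coupled with $Q$. We omit the subscript when $r=1$.
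\end{definition}

The minimum is attained, because these couplings form a nonempty weakly compact set.

\begin{definition}[Smooth Calibration Error]
A test is \emph{smooth} if, for every fixed sequence of states and all arrays $q,q'$,
\[
\sum_{t,i}|w_{t,i}(q)-w_{t,i}(q')|\le\sum_{t,i}|q_{t,i}-q'_{t,i}|.
\]
The error $\sm(Q)$ is the supremum of $\Ea[w(Q)(\theta-q)]$ over smooth tests.
\end{definition}

\subsection{Post-Processing Algorithms}

A post-processing algorithm computes $p_{t,i}$ from the history of the input $Q$ at $(t,i)$ and an independent random seed. The distribution of the output $P$ includes the randomness of the seed.

The \emph{real-time distance to calibration} $\UDTC(Q)$ is the infimum of $\Dist(P,Q)$ over algorithms whose output on $Q$ is exactly calibrated. Here the algorithm may be tailored to the distribution of $Q$. This is a sequential, randomized version of the upper distance of \citet{BGHNa}. The following relations have the same proofs as for a single prediction.

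\begin{lemma}\label{lem:basic}
We have $\CDL(P)\le2\,\ECE(P)$ and $\sm(Q)\le2\,\DTC(Q)$. If $P$ is the output of an algorithm on $Q$, then
$\DTC(Q)\le\UDTC(Q)\le\Dist(P,Q)+\ECE(P)$.
\end{lemma}

\section{Smoothed Predictions for a Single Event}\label{sec:single}

We use the following algorithm $\M$ throughout the paper. Its parameter $k$ is $1$ for the decision benchmark and $2$ for the distance benchmark.

\begin{itemize}
\item \textbf{Input}: predictions $q_{t,i}$, a noise scale $\sigma\in(0,1]$, and $k\in\{1,2\}$.
\item Let $d=\lceil\sigma^kn\rceil$ and draw $J$ uniformly from $[d]$. Step $i$ is an \emph{update} if $i\equiv J\pmod d$.
\item \textbf{Output at an update}: $q_{t,i}+\sigma Z_{t,i}$, clipped to $[0,1]$. The $Z_{t,i}$ are independent with density $\half e^{-|z|}$.
\item \textbf{Output at other steps}: the latest output of the round, or $\half$ if there is none.
\end{itemize}

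Put $N=\min\{n,\sigma^{-k}\}$, so that $n/d\le N$. The \emph{lag} of step $i$ is $u(i)=(i-J)\bmod d$. For an array $q$, the \emph{stale array} is $q^\circ_{t,i}=q_{t,i-u(i)}$, with the convention $q_{t,j}=\half$ for $j\le0$. The first update of each round is at step $J$. The next lemma accounts for the noise and the lag.

\begin{lemma}\label{lem:alg}
For any $T$ and $n$, the output $P=\M(Q)$ satisfies the following.
\begin{enumerate}
\item[(a)] $\ECE(P)\le 2\sigma+\sup_w\Ea\big[w(P)(\theta-q^\circ)\ind{i\ge J}\big]$.
\item[(b)] $\DL(P;B)\le\ECE(P)+2\sigma+\Dist(Q,B)$ for every calibrated $B$.
\item[(c)] If $k=2$, then $\Dist(P,Q)\le2\sigma+2\sqrt{\sm(Q)}$.
\end{enumerate}
\end{lemma}

In the rest of this section $T=1$. Define
\[
\alpha_k=\min\big\{(n\eps)^{1/2},\ \eps^{1/(k+2)}\big\}.
\]
This is the solution of $\alpha^2=\eps\min\{n,\alpha^{-k}\}$, and it lies in $[\sqrt\eps,1]$.

\begin{theorem}\label{thm:single}
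Let $T=1$ and $\sm(Q)\le2\eps$, which holds if $\DTC(Q)\le\eps$. With $\sigma=\alpha_k$, the output $P=\M(Q)$ satisfies
\begin{equation}\label{eq:guarantee}
\ECE(P)\le6\sigma,\qquad\CDL(P)\le12\sigma,\qquad\DL(P;B)\le9\sigma
\end{equation}
for every calibrated $B$ with $\Dist(Q,B)\le\eps$. If $k=2$, then also $\Dist(P,Q)\le5\sigma$.
\end{theorem}

The proof averages a test on $P$ over the noise. There are at most $2N$ updates, so the result is a smooth test on $Q$ multiplied by $2N/\sigma$. Both rates are optimal for all $n$ and $\eps$.

\begin{theorem}[Post-processing Lower Bound for a Single Event]\label{thm:singlelb}
Let $T=1$. There is an absolute constant $c>0$ such that the following hold for all $n$ and $\eps$.
\begin{enumerate}
\item[(a)] For every algorithm, there are an input $Q$ and a calibrated $B$ with $\Dist(Q,B)\le\eps$ such that the output has $\max\{\CDL(P),\DL(P;B)\}\ge c\,\alpha_1$.
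\item[(b)] There is one input $Q$ with $\DTC(Q)\le\eps$ on which every algorithm has $\ECE(P)+\Dist(P,Q)\ge c\,\alpha_2$.
\end{enumerate}
\end{theorem}

The two rates reflect two limits on a martingale in $[0,1]$. It can make about $1/h$ excursions of size $h$ from one decision threshold, and about $1/h^2$ moves of size $h$ in total. In the hard instances, one such move biases the state. Reversing that move changes the predictions only briefly, so the distance to calibration is small. The algorithm cannot tell in time which move to hide.

Combining the two theorems with Lemma~\ref{lem:basic} relates three measures of miscalibration, with no dependence on the number of revisions.

\begin{corollary}
For $T=1$ and every $n$,
\[
\half\,\sm(Q)\le\DTC(Q)\le\UDTC(Q)\le11\,\sm(Q)^{1/4}.
\]
No bound on $\UDTC$ that is uniform in $n$ has a larger exponent, even with $\DTC$ in place of $\sm$.
\end{corollary}

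\section{Smoothed Predictions for a Sequence of Events}\label{sec:many}

We now allow any number of rounds. For $r\in[1,2]$, define
\[
\beta_{k,r}=\min\big\{(n\eps^r)^{1/(r+2)},\ \eps^{r/(r+k+2)}\big\}.
\]
This is the solution of $\beta^{r+2}=\eps^r\min\{n,\beta^{-k}\}$, and it lies in $[\sqrt\eps,1]$. The case $r=1$ gives the last row of Table~\ref{tab:rates}.

\begin{theorem}\label{thm:many}
Let $T$ and $n$ be arbitrary, and let $\DTC_r(Q)\le\eps$. With $\sigma=\beta_{k,r}$, the output $P=\M(Q)$ satisfies \eqref{eq:guarantee} for every calibrated $B$ with $\Dist(Q,B)\le\eps$. If $k=2$, then also $\Dist(P,Q)\le5\sigma$.
\end{theorem}

Let $B$ be the nearest calibrated predictor. For large $T$, the outputs $\M(Q)$ and $\M(B)$ can be almost perfectly distinguishable. Their relative entropy, however, is at most $TN(\eps/\sigma)^r$. On $\M(B)$, a test gains $\delta$ per round with probability at most $e^{-T\delta^2/2}$. Comparing the two exponents cancels $T$ and leaves a gain of order $\sqrt{N(\eps/\sigma)^r}$.

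\begin{theorem}[Post-processing Lower Bound for a Sequence of Events]\label{thm:manylb}
There is an absolute constant $c>0$ such that the following hold for all $n$, $\eps$, $r\in[1,2]$ and $T\ge24/\eps$.
\begin{enumerate}
\item[(a)] For every algorithm, there are an input $Q$ and a calibrated $B$ with $\Dist_r(Q,B)\le\eps$ such that the output has $\max\{\CDL(P),\DL(P;B)\}\ge c\,\beta_{1,r}$.
\item[(b)] There is one input $Q$ with $\DTC_r(Q)\le\eps$ on which every algorithm has $\ECE(P)+\Dist(P,Q)\ge c\,\beta_{2,r}$.
\end{enumerate}
\end{theorem}

The extra loss arises because one leaked bit can bias about $1/h^2$ later states by $h$ each. Those states remain independent fair coins to anyone who lacks the bit.

\begin{corollary}
For all $T$ and $n$, $\UDTC(Q)\le11\,\DTC(Q)^{1/5}$. For $n=1$, $\UDTC(Q)\le11\,\DTC(Q)^{1/3}$. Both exponents are optimal.
\end{corollary}

For $n=1$ and $r=2$ the rate is $\sqrt\eps$. So if a predictor is $\eps$-close to calibrated in root mean square, the rate of \citet{HWY} holds even against unlimited memory.

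Unlike Theorem~\ref{thm:single}, Theorem~\ref{thm:many} cannot be based on the smooth calibration error.

\begin{proposition}\label{prop:fail}
There is an absolute constant $c>0$ such that, for $n=1$ and every power of two $T\ge2$, some predictor has $\sm(Q)\le T^{-1/2}$ and $\DTC(Q)\ge c$.
\end{proposition}

A condition on the training loss does suffice. Let $n=1$, and let $v$ be a test with values in $[-\half,\half]$. Correcting $q_t$ to $q_t+v_tq_t(1-q_t)$ reduces the total log loss by
\[
\Gamma_v(q,\theta)=\sum_t\ln\big(1+v_t(\theta_t-q_t)\big).
\]
Let $\gap_\Lambda(Q)$ be the supremum of $\E[\Gamma_v]/T$ over all $v$ such that, for every $\theta$, the function $\Gamma_v(\cdot,\theta)$ is $\Lambda$-Lipschitz in the $\ell_1$ norm. This is a sequential analogue of the post-processing gap of \citet{BGHNb}.

\begin{theorem}\label{thm:gap}
Let $n=1$ and let $T$ be arbitrary. Then $\gap_\Lambda(Q)\le\Lambda\cdot\DTC(Q)$. Conversely, if $\sigma\le\half$ and $\gap_{2/\sigma}(Q)\le\sigma^2$, then $\ECE(\M(Q))\le3\sigma$ and $\DTC(Q)\le\UDTC(Q)\le4\sigma$.
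\end{theorem}

\section{Discussion}

Memory changes the exponent in the cost of post-processing, but the cost stays bounded however long the record is. Our guarantees are averages over slots, and they assume that each event is resolved before predictions for the next one begin. The bounds match for $T=1$ and for $T\ge24/\eps$. We have not determined the transition between these two regimes, or the rates for overlapping events.

The miscalibration in Proposition~\ref{prop:fail} is detected by rotating the vector of past predictions. A rotation preserves Euclidean distance, although it can greatly expand $\ell_1$ distance. It remains open whether tests that are Lipschitz in the Euclidean norm control the distance to calibration uniformly in $T$.

\appendix

\section{Missing Proofs in Sections~\ref{sec:prelim} and~\ref{sec:single}}

For a proper scoring rule $S$, write $G(x)=S(x;x)=\max_pS(p;x)$. Each function $S(p;\cdot)$ is affine with values in $[0,1]$. Hence $S(p;\cdot)$ and $G$ are $1$-Lipschitz, and $G$ takes values in $[0,1]$.

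\subsection{Proof of Lemma~\ref{lem:basic}}

\begin{proof}
The first claim follows from $G(\hat p)-S(p;\hat p)\le2|p-\hat p|$. For the second, let $w$ be smooth and $B$ calibrated. Then
\[
w(Q)(\theta-q)=\big(w(Q)-w(B)\big)(\theta-q)+w(B)(b-q)+w(B)(\theta-b).
\]
Under $\Ea$, each of the first two terms is at most $\Dist(Q,B)$, and the last is zero.

For the third claim, an algorithm tailored to $Q$ can simulate $P$ and publish $\hat p$. The history of $\hat p$ is a function of the history of $P$, so this output is calibrated by the tower property. Its distance from $P$ is $\ECE(P)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:alg}}

\begin{proof}
Clipping moves the output toward $q^\circ$, so $\Ea|p-q^\circ|\le\sigma$. Each lag is uniform on $\{0,\dots,d-1\}$ and independent of $Q$ and the states. Also $(d-1)/n\le\sigma^k\le\sigma$.

(a) Replacing $p$ by $q^\circ$ in the factor $\theta-p$ costs at most $\sigma$. The steps $i<J$ are at most a $\sigma$ fraction of all steps.

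(b) For a fixed lag $u$, the sum $\sum_i(G(q_{t,i})-G(q_{t,i-u}))$ telescopes to at most $u$. Thus $\Ea\,G(q)\le\Ea\,G(q^\circ)+\sigma$, and
\[
\Ea\,S(b,\theta)=\Ea\,G(b)\le\Ea\,G(p)+2\sigma+\Dist(Q,B).
\]
On the other hand, $\Ea\,S(p,\theta)=\Ea\,S(p;\hat p)\ge\Ea\,G(p)-\ECE(P)$.

(c) Fix $u<d$ and put $\Delta_{t,i}=q_{t,i}-q_{t,i-u}$. Then
\[
\Delta_{t,i}^2=(\theta_t-q_{t,i-u})^2-(\theta_t-q_{t,i})^2-2\Delta_{t,i}(\theta_t-q_{t,i}).
\]
Summed over $i$, the first two terms telescope to at most $u$. The test $-\Delta/2$ is smooth. Hence $\Ea\,\Delta^2\le\sigma^2+4\,\sm(Q)$. Averaging over $u$ gives $\Ea|q-q^\circ|\le\sigma+2\sqrt{\sm(Q)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}

\begin{proof}
Fix a test $w$. For $j\in[n]$ and a fixed array $q$, let
\[
W_j(q)=\frac1d\sum_{i=j}^{\min\{n,\,j+d-1\}}\E\big[w_i(\M(q))\mid J\equiv j \!\!\pmod d\big].
\]
Then $|W_j|\le1$, and $W_j$ depends only on those $q_l$ with $l\le j$ and $l\equiv j$. Grouping the steps by their latest update gives
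\[
\Ea\big[w(P)(\theta-q^\circ)\ind{i\ge J}\big]=\Ea\big[W(Q)(\theta-q)\big].
\]
Two Laplace distributions of scale $\sigma$ whose centers differ by $x\ge0$ have total variation distance $1-e^{-x/(2\sigma)}\le x/(2\sigma)$. Therefore
\[
|W_j(q)-W_j(q')|\le\frac1\sigma\sum_{l\equiv j}|q_l-q'_l|.
\]
Each residue class contains at most $\lceil n/d\rceil\le2N$ steps, so $\sigma W/(2N)$ is a smooth test. Since $\sigma^2=N\eps$, Lemma~\ref{lem:alg}(a) gives $\ECE(P)\le2\sigma+4N\eps/\sigma=6\sigma$. The remaining bounds follow from Lemmas~\ref{lem:basic} and~\ref{lem:alg}, using $\eps\le\sqrt\eps\le\sigma$.
\end{proof}

\subsection{Martingales with Many Reversible Moves}

Both lower bounds use a martingale $Y=(y_0,\dots,y_{2K})$ in $[0,1]$ with $y_0=\half$, which we call a \emph{carrier}. It is \emph{displayed} as predictions $x_1,\dots,x_m$, where either $m\ge2K$ or $m=K=1$. In the first case, each of $y_1,\dots,y_{2K}$ is shown for $D=\lfloor m/(2K)\rfloor$ steps, and $y_{2K}$ also fills the remaining steps. In the second case, only $y_1$ is shown and $D=1$. In both cases $m/(4K)\le D\le m/K$.

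Let $c_1(p,x)=S(x;x)-S(p;x)$ for the umbrella rule. It equals $|2x-1|$ if $p$ and $x$ lead to different guesses, and $0$ otherwise. Let $c_2(p,x)=|p-x|$. Note that $c_1\le2c_2$.

\begin{lemma}\label{lem:carrier}
Let $k\in\{1,2\}$, $0<h\le2^{-8}$ and $Kh^k\le2^{-8}$. There are a carrier $Y$, functions $a_1,\dots,a_K$ of $Y$ with values in $\{-1,0,1\}$, and decoders $\tilde a_1,\dots,\tilde a_K:[0,1]^m\to[-1,1]$ with the following properties.
\begin{enumerate}
\item[(i)] For each $i$ there is a \emph{copy} $Y^{(i)}$, coupled with $Y$ and with the same distribution. It differs from $Y$ only in $y_{2i-1}$, by at most $2h$, and $\E[a_i(Y)\mid Y^{(i)}]=0$.
\item[(ii)] For every random $p\in[0,1]^m$ coupled with $Y$,
\[
\frac1K\sum_{i=1}^K\E[\tilde a_i(p)\,a_i]\ge\frac14-\frac{32}{h}\cdot\frac1m\sum_{j=1}^m\E\,c_k(p_j,x_j).
\]
\item[(iii)] If $k=1$, then $y_{2K}\in\{0,\half,1\}$, and all $a_i$ vanish unless $y_{2K}=\half$. If $k=2$ and $m>1$, then $y_{2K}\in\half+h\mathbb Z$ and $|y_{2K}-\half|\le\frac18+2h$.
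\end{enumerate}
\end{lemma}

\begin{proof}
In each construction we give an involution that preserves the distribution of $Y$, negates $a_i$, and changes only $y_{2i-1}$, by at most $2h$. Applying it with probability $\half$ gives the copy in (i). Property (iii) will be clear from the definitions.

\emph{Case $k=1$ or $m=1$.} If $y_{2i-2}=\half$, draw a fair sign $s_i$ and set $y_{2i-1}=\half+hs_i$. Then set $y_{2i}=(1+s_i)/2$ with probability $2h$, and $y_{2i}=\half$ otherwise. The values $0$ and $1$ are absorbing. Let $a_i=s_i$ if $y_{2K}=\half$, and $a_i=0$ otherwise. The involution flips $s_i$ when $y_{2K}=\half$. We have $\Pr[a_i\ne0]\ge1-2Kh\ge\half$.

Let $\tilde a_i$ be the average of $2\,\ind{p_j>\half}-1$ over the $D$ steps that show $y_{2i-1}$. When $a_i\neq0$, the $j$th term multiplied by $a_i$ equals $1-c_1(p_j,x_j)/h$. So the left side of (ii) is at least $\half-\frac1{hDK}\sum_j\E\,c_1(p_j,x_j)$. Now use $DK\ge m/4$, and $c_1\le2c_2$ if $k=2$.

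\emph{Case $k=2$ and $m>1$.} If $|y_{2i-2}-\half|<\frac18$, the next two increments are independent and uniform on $\{-h,h\}$. Otherwise both are zero. Let
\[
a_i=(2y_{2i-1}-y_{2i-2}-y_{2i})/(2h).
\]
The involution exchanges the two increments. By Chebyshev's inequality, $\Pr[a_i\ne0]\ge\half(1-128Kh^2)\ge\frac14$.

To decode, estimate each of $y_{2i-2},y_{2i-1},y_{2i}$ by choosing one of its $D$ steps at random and rounding $p$ there to $\half+h\mathbb Z$. The value $y_0$ is known. Evaluate the formula for $a_i$, clip it to $[-1,1]$, and let $\tilde a_i$ be the mean over the random choices. An estimate is wrong only if $|p_j-x_j|\ge h/2$, and each value of $Y$ is used for at most two indices $i$. So the probability of a wrong result, averaged over $i$, is at most $\frac4{hDK}\sum_j\E|p_j-x_j|$. A wrong result lowers the product with $a_i$ by at most $2$. This gives (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:singlelb}}

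\begin{proof}
We take $c=2^{-20}$. Let $k=1$ for part (a) and $k=2$ for part (b), and write $\alpha=\alpha_k$.

\emph{Short horizons.} If $n<8$, then $\alpha\le\sqrt{8\eps}$. We use constant predictions and a variant of the two-point example of \citet{HWY}. Let $s=\sqrt\eps/2$ and $\omega=2s/(1+2s)$. With probability $1-\omega$, let $q=b$ be uniform on $\{\half\pm s\}$ and draw $\theta$ with mean $b$. Otherwise let $b=\half$, draw a fair $\theta$, and let $q=\half-s(2\theta-1)$. Then $B$ is calibrated and $\Dist(Q,B)=\omega s\le\eps$.

Each of the four values of $(q,\theta)$ has probability $\frac14$, so every output $P$ is independent of $\theta$. The umbrella rule gives $\DL(P;B)\ge(1-\omega)s\ge s/2$. Since $\hat p=\half$, we also have $\ECE(P)+\Dist(P,Q)\ge s$.

\emph{Construction for $n\ge8$.} Split the steps into four consecutive parts. The first three have $m=\lfloor n/4\rfloor\ge n/8$ steps, and the last has at least $n/4$. Let $h=2^{-8}\alpha$, and let $K$ be the largest power of $4$ with $K\le\min\{m/2,\alpha^{-k}\}$. Then $Kh^k\le2^{-8}$ and $K\ge\min\{n,\alpha^{-k}\}/64$.

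The first part of $Q$ displays a carrier $Y$ from Lemma~\ref{lem:carrier}. Draw an independent uniform \emph{address} $I\in[K]$.
\begin{itemize}
\item If $k=1$, the other three parts show $y_{2K}$. Let $\xi$ be an independent fair sign. Each value of $(I,\xi)$ defines one instance.
\item If $k=2$, identify $I$ with a pair $(I_1,I_2)\in[\sqrt K]^2$. The second part shows $y_{2K}$. The third adds $h(2I_1-\sqrt K-1)$, and the fourth further adds $h(2I_2-\sqrt K-1)$. Let $\xi=1$. There is a single instance, in which $I$ is random.
\end{itemize}
In both cases the predictions form a martingale. Let $z$ be the last one. By Lemma~\ref{lem:carrier}(iii) and $h\sqrt K\le2^{-8}$, we have $z\in[\frac14,\frac34]$ whenever $a_I\ne0$.

With probability $1-\alpha$, draw $\theta$ with mean $z$ and let $B=Q$. Otherwise draw $\theta$ with mean $z+\xi a_I(Y)/4$, and obtain $B$ from $Q$ by replacing $Y$ with $Y^{(I)}$. By Lemma~\ref{lem:carrier}(i), in each instance the predictions of $B$ have the same martingale distribution as those of $Q$, and $\theta$ has mean $z$ given all of them. So $B$ is calibrated. Moreover,
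\begin{equation}\label{eq:tilt}
\Dist(Q,B)\le\frac{2h\alpha}K\le\eps,
\qquad
\E[\theta\mid Y,I,\xi,\text{seed}]=z+\frac{\alpha\xi a_I}4.
\end{equation}
Put $\delta=2^{-12}h=c\alpha$.

\emph{Part (a).} Suppose that $\DL(P;B)\le\delta$ in every instance. Expectations now include the random $(I,\xi)$. Averaging over $\xi$ makes $Q$ calibrated, with the same distribution as $B$. Hence $\Ea[S(q;q)-S(p;q)]\le\delta$ for every $S$. The umbrella rule and the rule $1-(p-\theta)^2$ give
\[
\Ea\,c_1(p,q)\le\delta,\qquad\Ea(p-q)^2\le\delta.
\]
Apply the decoders to the first part of $P$. The address is independent of $Y$ and of the output predictions. So Lemma~\ref{lem:carrier}(ii) gives $\E[\tilde a_Ia_I]\ge\frac14-256\delta/h\ge\frac18$.

Consider this deviation in the umbrella problem. In the fourth part, whenever $|p-\half|<\frac14$, guess $\theta=1$ with probability $(1+\xi\tilde a_I)/2$. In each instance it uses only the history of $P$. With $v=2\,\ind{p>\half}-1$, its gain at a step is
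\[
\E\big[\ind{|p-\half|<\tfrac14}\,(\xi\tilde a_I-v)(\theta-\half)\big].
\]
Replacing the indicator by $\ind{z=\half}$ changes this by at most $\Pr[|p-z|\ge\frac14]$, whose average over the fourth part is at most $64\delta$. After the replacement, \eqref{eq:tilt} shows that the term with $v$ averages to zero over $\xi$, and that the other term equals $\frac\alpha4\E[\tilde a_Ia_I]$. So some instance has $\CDL(P)\ge\frac14(\frac\alpha{32}-64\delta)>\delta$.

\emph{Part (b).} Suppose that $\Dist(P,Q)\le\delta$. The address is displayed after the first part, so it is independent of $Y$ and the first part of $P$. As above, $\E[\tilde a_Ia_I]\ge\frac14-256\delta/h$.

At a step of the fourth part, round three outputs to $\half+h\mathbb Z$: the current one, and one random output from each of the second and third parts. Read an estimate $\tilde I\in[K]$ from their differences, using a default value if they are not of the expected form. By Markov's inequality, $\Pr[\tilde I\ne I]\le48\delta/h$ on average over the fourth part. Let $w$ be the mean of $\tilde a_{\tilde I}$ over these random choices, and let $w=0$ in the other parts. By \eqref{eq:tilt},
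\[
\ECE(P)+\Dist(P,Q)\ge\Ea[w(P)(\theta-q)]\ge\frac14\cdot\frac\alpha4\Big(\frac14-\frac{256\delta}h-\frac{96\delta}h\Big)\ge\frac\alpha{128}>\delta.\qedhere
\]
\end{proof}

\section{Missing Proofs in Section~\ref{sec:many}}

\subsection{Proof of Theorem~\ref{thm:many}}

\begin{proof}
Let $B$ be calibrated with $\Dist_r(Q,B)\le\eps$, and let $R=\M(B)$ use the same offset $J$ as $P$. Fix a test $w$. For an array $X$ of published predictions, define
\[
F_t(X)=\frac1n\sum_{i\ge J}w_{t,i}(X)\,(\theta_t-b^\circ_{t,i}),
\qquad
F(X)=\frac1T\sum_tF_t(X).
\]

\emph{Concentration for $R$.} Condition on the seed, which is independent of $B$ and the states. For $i\ge J$, the value $w_{t,i}(R)$ is then a function of the history of $B$ at slot $(t,i-u(i))$. Given that history, $\theta_t$ has mean $b^\circ_{t,i}$. So $F_t(R)$ has mean zero given the predictions of $B$ and the states in earlier rounds, and these determine $F_1(R),\dots,F_{t-1}(R)$. Since $|F_t|\le1$, Hoeffding's lemma applied round by round gives
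\begin{equation}\label{eq:mgf}
\ln\E\,e^{\lambda F(R)}\le\frac{\lambda^2}{2T}\qquad\text{for all }\lambda>0.
\end{equation}

\emph{Relative entropy.} Let $\mu$ and $\nu$ be the distributions of $(J,Q,B,\theta,P)$ and $(J,Q,B,\theta,R)$. They agree on $(J,Q,B,\theta)$. Given these variables, $P$ and $R$ are the same function of independent Laplace variables, centered at the values of $q$ and of $b$ at the updates. Two Laplace distributions of scale $\sigma$ whose centers differ by $\sigma x\ge0$ have relative entropy
\[
x+e^{-x}-1\le\min\{x,x^2\}\le x^r.
\]
Each slot is an update with probability $1/d$. The chain rule and data processing give
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mu\,\|\,\nu)\le\frac{Tn}d\Big(\frac\eps\sigma\Big)^r\le TN\Big(\frac\eps\sigma\Big)^r=T\sigma^2.
\end{equation}

\emph{Change of measure.} The Donsker--Varadhan inequality states that $\E_\mu f\le\mathrm{KL}(\mu\|\nu)+\ln\E_\nu e^f$ for bounded $f$. Apply it to $\lambda F$ with $\lambda=\sqrt2\,T\sigma$. By \eqref{eq:mgf} and \eqref{eq:kl}, $\E\,F(P)\le\sqrt2\,\sigma$.

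Finally, $\Ea|q^\circ-b^\circ|\le\Dist(Q,B)\le\eps\le\sigma$. So Lemma~\ref{lem:alg}(a) gives $\ECE(P)\le(3+\sqrt2)\sigma\le6\sigma$. The remaining bounds follow from Lemmas~\ref{lem:basic} and~\ref{lem:alg}, using $\sm(Q)\le2\eps$ and $\sqrt\eps\le\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:manylb}}

\begin{proof}
Again take $c=2^{-20}$, with $k=1$ for part (a) and $k=2$ for part (b). Write $\beta=\beta_{k,r}$, $h=2^{-8}\beta$ and $\delta=2^{-12}h=c\beta$. Let $L$ be the power of two in $[4\beta^{-2},8\beta^{-2})$. Let $K=1$ if $n=1$. Otherwise let $K$ be the largest power of two with $K\le\min\{n/2,\beta^{-k}\}$. Then
\[
Kh^k\le2^{-8},\qquad K\ge\tfrac14\min\{n,\beta^{-k}\},\qquad\log_2(LK)\le L,\qquad3L\le24/\eps\le T.
\]

\emph{Construction.} Form as many independent blocks of $3L$ rounds as fit. They cover at least half of the rounds. In the leftover rounds, $Q$ predicts $\half$ and the states are fresh fair coins. Each block has a parameter $\xi\in\{-1,1\}$ and three phases of $L$ rounds.
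\begin{enumerate}
\item \emph{Carrier rounds.} Each round displays an independent carrier from Lemma~\ref{lem:carrier} with $m=n$. Its state is drawn with mean $y_{2K}$.
\item \emph{Address rounds.} The predictions are $\half$ and the states are fresh fair coins. The first $\log_2(LK)$ of these states specify a uniform address $I=(\ell,i)\in[L]\times[K]$. Let $a$ be the value of $a_i$ in the $\ell$th carrier round.
\item \emph{Target rounds.} The predictions are $\half$. Write $e_1,\dots,e_L\in\{-1,1\}$ for the values of $2\theta-1$. Let $V_0=0$ and $V_j=V_{j-1}+he_j\ind{|V_{j-1}|<\half}$. Given everything earlier, $e$ has density $1+\xi aV_L$ with respect to the uniform distribution.
\end{enumerate}
The density is valid, because $|V_L|\le1$ and $V_L$ has mean zero for uniform $e$. For uniform $e$, Chebyshev's inequality also gives
\begin{equation}\label{eq:gamma}
\gamma_j:=\E_{\mathrm{unif}}[e_jV_L]=h\Pr\nolimits_{\mathrm{unif}}\big[|V_{j-1}|<\half\big]\ge h(1-4Lh^2)\ge h/2.
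\end{equation}

\emph{The reference predictor.} Obtain $B$ from $Q$ by replacing, in each block, the $\ell$th carrier with its copy $Y^{(i)}$. The copy has the same final value. So for every value of the address states, the carrier rounds of $B$ and their states have their original joint distribution. The address states are therefore independent of those rounds. Given both, $a$ has mean zero by Lemma~\ref{lem:carrier}(i), so the target states are uniform. Hence $B$ is calibrated, and its joint distribution with the states does not depend on the signs $\xi$. At most $n/K$ slots change in each block, so
\[
\Dist_r(Q,B)^r\le\frac{(2h)^r}{3LK}\le\frac{\beta^{r+2}}{\min\{n,\beta^{-k}\}}=\eps^r.
\]

\emph{The output follows the carriers.} For part (b), set every $\xi=1$ and suppose that $\Dist(P,Q)\le\delta$. For part (a), suppose that $\DL(P;B)\le\delta$ for every choice of signs, and let expectations include independent fair signs. Averaged over the signs, $(Q,\theta)$ has the same distribution as $(B,\theta)$, so the umbrella rule gives $\Ea\,c_1(p,q)\le\delta$. In both parts, therefore, $\Ea\,c_k(p,q)\le\delta$.

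In each block, let $\tilde a$ be the decoder $\tilde a_i$ applied to the outputs of the $\ell$th carrier round. The address is independent of the block's carriers and of the outputs in the carrier rounds. Carrier rounds make up at least a sixth of all rounds. By Lemma~\ref{lem:carrier}(ii), the average of $\E[\tilde aa]$ over the blocks is at least $\frac14-192\delta/h\ge\frac18$.

\emph{The output reveals the bias.} Let $w=\xi\tilde a$ in target rounds and $w=0$ elsewhere. For fixed signs this is a test, since the address states are part of the history. In the $j$th target round of a block, $\E[w(\theta-\half)]=\half\gamma_j\E[\tilde aa]$. The numbers $\gamma_j$ are the same in every block, and target rounds make up at least a sixth of all rounds. By \eqref{eq:gamma},
\[
\Ea[w(P)(\theta-q)]\ge\frac16\cdot\frac h4\cdot\frac18=\frac h{192}>\delta.
\]
For part (b), the left side is at most $\ECE(P)+\Dist(P,Q)$.

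For part (a), consider guessing $\theta=1$ with probability $(1+w)/2$ in target rounds. This earns $\half+\E[w(\theta-\half)]$ in the umbrella problem. Averaged over the signs, each target state is a fair coin given the history and the seed, so trusting $P$ earns exactly $\half$ there. Hence $\CDL(P)>\delta$ for some choice of signs.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fail}}

\begin{proof}
Let $T=2m$. In each round $s\le m$, independently draw $q_s$ uniformly from $[\frac14,\frac34]$, and draw $\theta_s$ with mean $q_s$. Let $F_\theta$ be the distribution function of $q_s$ given $\theta_s=\theta$. Its density is at least $1$ on $[\frac14,\frac34]$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and set $U_s=\Phi^{-1}(F_{\theta_s}(q_s))$. Then $U$ is a standard Gaussian vector independent of $\theta_1,\dots,\theta_m$. Given $\theta_s$, the prediction $q_s$ is a $1$-Lipschitz function of $U_s$.

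Let $H$ be an orthogonal Hadamard matrix, with entries $\pm m^{-1/2}$, and let $g=HU$. In round $m+t$, let the prediction be $\half$ and the state be $\ind{g_t>0}$.

\emph{Smooth tests gain little.} The first $m$ rounds contribute zero for any test. Fix a smooth test $w$. For each fixed sequence of states, view $w$ as a Lipschitz function of $U$, or equivalently of $g$. It is differentiable almost everywhere, and $\sum_t|\partial w_{m+t}/\partial U_s|\le1$ for each $s$.

For a bounded Lipschitz function $f$ and a standard normal variable $X$,
\[
\E[f(X)\,\sgn(X)]=\int f'(x)\,\Phi(-|x|)\,dx\le2\,\E|f'(X)|,
\]
because $\Phi(-|x|)\le2\phi(x)$. The coordinate $g_t$ is independent of the other coordinates and of the states before round $m+t$. Conditioning on these gives
\[
\E\big[w_{m+t}(\theta_{m+t}-\half)\big]\le\E\Big|\frac{\partial w_{m+t}}{\partial g_t}\Big|\le\frac1{\sqrt m}\sum_s\E\Big|\frac{\partial w_{m+t}}{\partial U_s}\Big|.
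\]
The sum over $t$ is at most $\sqrt m$. Thus $\sm(Q)\le\sqrt m/T\le T^{-1/2}$.

\emph{No calibrated predictor is close.} Lipschitz functions are dense in $L^2$. So there are Lipschitz functions $\chi_0,\chi_1$ on $[0,1]$, not depending on $m$, with $\E(\chi_{\theta_s}(q_s)-U_s)^2\le10^{-4}$. Suppose that $\Dist(Q,B)\le c$, and set $U'_s=\chi_{\theta_s}(b_s)$ and $g'=HU'$. If the absolute constant $c$ is small enough, then
\[
\frac1m\E\|g'-g\|_2^2=\frac1m\E\|U'-U\|_2^2\le4\cdot10^{-4}.
\]
On average over $t$, the signs of $g'_t$ and $g_t$ differ with probability at most $\Pr[|g_t|\le0.1]+0.04\le0.12$. Hence
\[
\frac1m\sum_t\E\big[\sgn(g'_t)(\theta_{m+t}-b_{m+t})\big]\ge0.38-2c>0.
\]
The vector $g'$ is determined by the first $m$ rounds of $B$ and their states, so $B$ is not calibrated.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

\begin{proof}
If $B$ is calibrated, then $\ln(1+x)\le x$ gives $\E\,\Gamma_v(B,\theta)\le0$. The Lipschitz condition then gives $\E\,\Gamma_v(Q,\theta)\le\Lambda T\,\Dist(Q,B)$. This proves the first claim.

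For the converse, fix a test $w$. We average the wealth of a gambler over the noise, as in the mixtures of \citet{Cover}. Let $\bar x$ denote $x\in\mathbb R^T$ clipped to $[0,1]^T$, and define
\[
A_t(q,\theta)=\int\prod_{s\le t}\big(1+\sigma w_s(\bar x)(\theta_s-q_s)\big)\prod_{s\le T}\frac{e^{-|x_s-q_s|/\sigma}}{2\sigma}\,dx.
\]
Then $A_0=1$ and $A_t/A_{t-1}=1+v_t(\theta_t-q_t)$, where $v_t$ is a weighted average of $\sigma w_t(\bar x)$. This average depends only on $q_1,\dots,q_t$ and $\theta_1,\dots,\theta_{t-1}$. So $v$ is a test with $|v|\le\sigma\le\half$, and $\Gamma_v=\ln A_T$.

For each $x$, the logarithm of the integrand of $A_T$ is Lipschitz in $q$ in the $\ell_1$ norm, with constant $\frac1\sigma+\frac\sigma{1-\sigma}\le\frac2\sigma$. The same therefore holds for $\ln A_T$. By Jensen's inequality and the bound $\ln(1+x)\ge x-x^2$ for $|x|\le\half$,
\[
\sigma^2\ge\frac1T\E\,\Gamma_v\ge\sigma\,\Ea[w(P)(\theta-q)]-\sigma^2,
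\]
where $P=\M(Q)$. Thus $\Ea[w(P)(\theta-q)]\le2\sigma$. Since $\Dist(P,Q)\le\sigma$, we get $\ECE(P)\le3\sigma$. Lemma~\ref{lem:basic} then gives $\DTC(Q)\le\UDTC(Q)\le4\sigma$.
\end{proof}

\end{document}
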